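# On the complexity of glassy states and the cost of crossing the hard phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a first order transition in inference, the replica method predicts that the posterior splits into $e^{N\Sigma}$ glassy states. We prove this for Bayes-optimal rank-one estimation of matrices and even-order tensors, with any finitely supported prior, at every noise $\Delta$ below the dynamical threshold $\Delta_{\rm dyn}$ (the lowest one, if there are several). Nothing is assumed about the shape of the states. Every partition whose cells Monte Carlo leaves at a superpolynomially small rate has complexity at most $\Sigma$, and a partition with an exponentially small rate attains this value. As a consequence, stationary Metropolis dynamics forgets all but $N\Sigma+\varepsilon N$ nats of its initial condition in polynomial time, and keeps $N\Sigma-o(N)$ nats for an exponential time. The complexity also measures an algorithmic cost. For matrices, and priors with a single dynamical transition, a population algorithm samples the posterior throughout the hard phase in time $\exp[N(\Delta/\Delta_{\rm dyn})\Sigma(\Delta_{\rm dyn})+\varepsilon N]$. With an exponentially smaller population, its estimate of the partition function fails. For noise above $\Delta_{\rm dyn}$ we obtain only an upper bound on the complexity.

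## I. Introduction

Many inference problems have a *hard phase*. There the data determine the signal well, yet approximate message passing (AMP) and other known efficient algorithms miss it [1]. Antenucci, Franz, Urbani and Zdeborová [2] related this phase to glassiness. For rank-one matrix estimation they used the replica method [3] to compute the *complexity*, the exponential growth rate of the number of states of the posterior. They found that message passing gains nothing from accounting for these states. They asked how the landscape governs algorithms, and whether nucleation can help when the graphical model cannot be designed.

This leaves two questions. Does the replica formula count all the states that the dynamics can distinguish? And does their number say anything about the cost of inference?

Rigorous work has mostly counted objects of a prescribed form, such as critical points or TAP solutions [4], or has constructed one clustered decomposition [5,6]. For the Ising $p$-spin glass such decompositions were obtained for large $p$ or near the static transition [6]. These results do not exclude that each cluster splits again, in a way that overlaps do not reveal. Exact cluster sizes are known in some constraint satisfaction problems, where frozen variables identify the clusters [7]. The present model has no frozen variables.

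We define a state only by the rarity of escapes from it, in the spirit of Biroli and Kurchan [8]. The difficulty is that such a state may depend arbitrarily on the data, whereas the cavity method needs it to be independent of the data on the cavity spins. Our main tool is a cavity induction over time scales. A state with a very long lifetime is essentially a union of canonical states of the cavity system with a shorter lifetime. Each change of scale then gives one step of state evolution.

Several ingredients are borrowed. The canonical states are expander decompositions [9]. The recursion is a dense analogue of reconstruction on trees [10]. Each step uses the pinning lemma [11] and the Bayes-optimal cavity method [12]. Overlaps are converted into entropies by the I-MMSE identity [13], as in the Maxwell construction [14].

The algorithm is a sequential Monte Carlo scheme [15]. The multimodal guarantees of [16] assume mixing within modes and lower bounds on their weights. Here the bound on the complexity supplies what is needed. The diffusion sampler of [17] requires AMP to be optimal, so it does not apply in the hard phase.

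Sections II and III give the model and the definitions, and Section IV states the results. Section V counts the states. Section VI treats the dynamics and the algorithm, and Section VII lists what remains open.

## II. Model

Fix an even order $d\ge2$ and a prior $P$ with finite support $\mathcal A\subset\mathbb R$. Let $a=|\mathcal A|\ge2$ and $\rho=\mathbb E_Px^2$. For $x\in\mathcal A^N$, let $f(x)$ be the vector indexed by the $d$-subsets $e$ of $\{1,\dots,N\}$, with entries $\sqrt{(d-1)!/N^{d-1}}\prod_{i\in e}x_i$. The signal $x^0\sim P^{\otimes N}$ is observed through
$$Y=\sqrt t\,f(x^0)+W,\qquad t=1/\Delta,$$
where $W$ is standard Gaussian. For $d=2$ this is the model of [2], rescaled and without the diagonal. In terms of the overlap $R(x,y)=x\cdot y/N$,
$$f(x)\cdot f(y)=NR(x,y)^d/d+O(1).\tag{1}$$

Two properties will be used often. Signal-to-noise ratios $t$ of independent observations add. The entries supported on $n$ given coordinates form an instance of size $n$ and ratio $t(n/N)^{d-1}$.

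We write $S$ for Shannon entropy and "whp" for "with probability tending to one as $N\to\infty$".

## III. Bayesian inference and glassy states

The posterior is
$$\pi(x)=\frac{P^{\otimes N}(x)e^{H(x)}}{Z},\qquad H(x)=\sqrt t\,Y\cdot f(x)-\frac t2|f(x)|^2 .$$
For a scalar $x^0\sim P$ and a standard Gaussian $\xi$, set
$$\psi(\gamma)=\mathbb E\log\sum_xP(x)e^{\sqrt\gamma\xi x+\gamma xx^0-\gamma x^2/2},\qquad F(\gamma)=2\psi'(\gamma)=\mathbb E\big[\mathbb E[x^0\,|\,\sqrt\gamma x^0+\xi]^2\big].$$
The function $F$ increases strictly to $\rho$, and $F'$ decays exponentially. The replica symmetric potential and its fixed point equation are
$$\Phi_t(q)=\psi(tq^{d-1})-\frac{d-1}{2d}\,tq^d,\qquad q=F(tq^{d-1}).$$
Let $q_*(t)$ be the largest maximizer of $\Phi_t$ on $q\ge0$, and $q_+(t)$ the largest fixed point. The function $q_+$ is nondecreasing and right-continuous. Define
$$\Sigma(t)=\Phi_t(q_*)-\Phi_t(q_+),\qquad \bar\Sigma(t)=\frac1{2d}\int_t^\infty\big(q_+(u)^d-q_*(u)^d\big)\,du .\tag{2}$$

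Let $t_{\rm dyn}=1/\Delta_{\rm dyn}$ be the supremum of the jump points of $q_+$, or $0$ if there are none. Let $t_{\rm IT}=\inf\{t>t_{\rm dyn}:\Sigma(t)=0\}$. Lemma 6 shows that
$$\bar\Sigma(t)=\Sigma(t)\qquad\text{for }t\ge t_{\rm dyn}.$$
Between these two thresholds, $\Sigma$ is the complexity predicted in [2] at Parisi parameter one. We say that there is a *single transition* if $q_+$ has exactly one jump.

Each configuration has $V=N(a-1)$ neighbours at Hamming distance one. The Metropolis kernel $Q$ proposes a uniform neighbour $y$ of $x$ and accepts it with probability $\frac12\min\{1,\pi(y)/\pi(x)\}$. For a partition $\mathcal C$ of $\mathcal A^N$, let $\mathcal C(x)$ be the cell of $x$, and set
$$\partial_\pi(\mathcal C)=\sum_{\substack{\{x,y\}\text{ neighbours}\\ \mathcal C(x)\ne\mathcal C(y)}}\min\{\pi(x),\pi(y)\}.$$
This is the mean number of changes of cell in $V$ stationary steps.

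A *decomposition* is a random partition, one for each $N$, that is independent of $x^0$ given $Y$. It is *$\eta$-stable* if $\mathbb E\,\partial_\pi(\mathcal C)\le\eta$ for large $N$. Its complexity is
$$\Sigma_N(\mathcal C)=-N^{-1}\log\pi(\mathcal C(x^0)).$$
The signal is a posterior sample. So if $\Sigma_N\to\Sigma$ in probability, almost all of the posterior lies in $e^{N\Sigma+o(N)}$ cells, each of weight $e^{-N\Sigma+o(N)}$.

## IV. Summary of main results

**Theorem 1.** *For all $t,\varepsilon>0$ there is $K$ with the following property. Let $\mathcal C$ be any $N^{-K}$-stable decomposition and let $x'\sim\pi(\cdot\,|\,\mathcal C(x^0))$. Then whp*
$$|R(x^0,x')|\le q_+(t)+\varepsilon,\qquad \Sigma_N(\mathcal C)\le\bar\Sigma(t)+\varepsilon .$$
*The same holds for ratios $t_N\to t$.*

**Theorem 2.** *Let $t>t_{\rm dyn}$. There is $\delta>0$ such that:*

*(a) Some $e^{-\delta N}$-stable decomposition has $\Sigma_N(\mathcal C)\to\Sigma(t)$ in probability.*

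*(b) Let $(X_\tau)$ be the stationary Metropolis chain. For every $\varepsilon>0$ there is $K$ such that, for large $N$,*
$$\big|N^{-1}I(X_0;X_T\,|\,Y)-\Sigma(t)\big|\le\varepsilon\qquad\text{whenever }N^K\le T\le e^{\delta N/2}.$$

Thus, for $t>t_{\rm dyn}$, the replica value is the true complexity. No stable refinement increases it, and it is the same on all superpolynomial, subexponential time scales.

**Corollary 3.** *Suppose $t_{\rm dyn}<t_{\rm IT}$. There are $\kappa,c>0$ such that, for $t\in[t_{\rm IT},t_{\rm IT}+\kappa]$, whp there exist $e^{cN}$ disjoint nonempty sets $A$ with $\partial_\pi(\{A,A^c\})\le e^{-cN}\pi(A)$.*

This proves the glassiness predicted in [2] on an initial interval of the hard phase.

**Corollary 4.** *Let $P$ be uniform on $\{\pm1\}$ and let $d\ge4$ be even. There is a single transition. If $Y$ is replaced by pure noise, $\pi$ is the Ising $d$-spin glass; let $t_c$ be its static transition. For $t_{\rm dyn}<t<t_c$, Theorem 2 holds for this glass, with $x^0$ a Gibbs sample and $\Sigma(t)=-\Phi_t(q_+)$.*

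Our algorithm grows the system in $L\le N$ stages, with $M$ walkers. Put $n_\ell=\lfloor\ell N/L\rfloor$, and let $H_\ell$ be the part of $H$ supported on the first $n_\ell$ coordinates. Start from $\nu_0=P^{\otimes N}$. At stage $\ell$:

1. Draw $M$ independent walkers from $\nu_{\ell-1}$ and give them weights $e^{H_\ell-H_{\ell-1}}$.
2. Define $\nu_\ell$ as the law of the following draw. Pick a walker proportionally to its weight. Run $T$ Metropolis steps for the subsystem of size $n_\ell$. Redraw the remaining coordinates from the prior.

The outputs are a sample from $\nu_L$ and the product $\hat Z$ of the $L$ average weights. The cost is $MT\,\mathrm{poly}(N)$ arithmetic operations. Set
$$\Gamma(t)=\sup_{0<\alpha\le1}\alpha\,\bar\Sigma(t\alpha^{d-1}).$$

**Theorem 5.** *(a) For all $t,\varepsilon>0$ there are constants $L,K$ such that, with $T=N^K$ and $M=\lceil e^{N(\Gamma(t)+\varepsilon)}\rceil$,*
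$$\mathbb E\|\nu_L-\pi\|_1\to0,\qquad \mathbb E|\hat Z/Z-1|\to0.$$

*(b) If there is a single transition and $t\ge t_{\rm dyn}$, then*
$$\Gamma(t)=(\Delta/\Delta_{\rm dyn})^{1/(d-1)}\,\Sigma(t_{\rm dyn}).$$
*If moreover $t\ge t_{\rm IT}$, $M\le e^{N(\Gamma(t)-\varepsilon)}$ and $T=e^{o(N)}$, then $\hat Z/Z\to0$ in probability, for any choice of $L$.*

This is nucleation on a fixed graphical model. The critical nucleus is the subsystem that sits at its own dynamical transition, and the price is its number of states.

For illustration, take the sparse Rademacher prior with $\rho=0.08$ and $d=2$. The numerical phase diagram of [2] has a single transition, with $\Delta_{\rm dyn}\approx1.041\rho^2$ and $\Delta_{\rm IT}\approx1.0295\rho^2$. With those values, (2) gives $\Gamma\le\rho^2(t_{\rm IT}-t_{\rm dyn})/4<0.003$. Exhaustive search over typical signals has exponent $S(P)\approx0.33$.

## V. The cavity approach to the posterior measure

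### A. Replica symmetric preliminaries

Write $S_*(t)=S(P)-t\rho^d/(2d)+\max\Phi_t$.

**Lemma 6.** *The thresholds $t_{\rm dyn}$ and $t_{\rm IT}$ are finite, $\bar\Sigma=\Sigma$ for $t\ge t_{\rm dyn}$, and*
$$S_*(t)-\bar\Sigma(t)=\frac1{2d}\int_t^\infty\big(\rho^d-q_+(u)^d\big)\,du.\tag{3}$$
*The formula for $\Gamma$ in Theorem 5(b) holds.*

*Proof.* Let $i(\gamma)=\gamma\rho/2-\psi(\gamma)$ be the scalar mutual information, which increases to $S(P)$. Then
$$S_*(t)=\max_q\Big\{S(P)-i(tq^{d-1})-\frac t{2d}\big[\rho^d-d\rho q^{d-1}+(d-1)q^d\big]\Big\}.$$
The square bracket is nonnegative and vanishes only at $q=\rho$. Hence $q_*\to\rho$ and $S_*\to0$ as $t\to\infty$. For large $t$ the fixed point map is a contraction on $[\rho/2,\rho]$. So $q_+=q_*$ for large $t$, and this function is continuous there.

At a fixed point, $\partial_q\Phi_t=0$ and $\partial_t\Phi_t=q^d/(2d)$. The envelope theorem gives $S_*'=-(\rho^d-q_*^d)/(2d)$ almost everywhere, and (3) follows. On an interval where the monotone function $q_+$ is continuous, the chain rule gives
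$$d\Sigma=-\frac{q_+^d-q_*^d}{2d}\,dt.\tag{4}$$
Therefore $\Sigma=\bar\Sigma$ for $t\ge t_{\rm dyn}$.

With a single transition, (4) also holds on $(0,t_{\rm dyn})$. Since $\Sigma\ge0$ and $\Sigma(0+)=0$, we get $q_+=q_*$ there. So $\bar\Sigma=\Sigma(t_{\rm dyn})$ on $(0,t_{\rm dyn}]$. For $u>t_{\rm dyn}$, the derivative of $u^{1/(d-1)}\Sigma(u)$ has the sign of
$$\Sigma+(d-1)u\Sigma'=\psi(uq_*^{d-1})-\psi(uq_+^{d-1})\le0 .$$
The supremum defining $\Gamma$ is thus attained at $t\alpha^{d-1}=t_{\rm dyn}$. ∎

We use the replica symmetric formula $N^{-1}\mathbb E\log Z\to\max\Phi_t$, proved in [12]. Part (b) of the next lemma is the bound of El Alaoui and Krzakala [18] on the Franz–Parisi potential.

**Lemma 7.** *(a) If $t_N\to t$, then $-N^{-1}\log\pi(x^0)\to S_*(t)$ in $L^1$.*

*(b) Let $J\subset[0,\infty)$ be an interval and $\varepsilon>0$. For large $N$, with probability at least $1-e^{-cN}$,*
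$$\pi\{y:|R(x^0,y)|\in J\}\le\exp\big(N[\sup_J\Phi_t-\max\Phi_t+\varepsilon]\big).$$
*The constant $c>0$ can be chosen uniformly for bounded $t$.*

*(c) Let $\pi^+$ be the posterior after any further observation of $x^0$ with fresh noise. A decomposition for $\pi$ is one for $\pi^+$, and $\mathbb E\,\partial_{\pi^+}(\mathcal C)\le\mathbb E\,\partial_\pi(\mathcal C)$. If the further observation is an instance of ratio at most $\kappa\le1$, then whp $\max_x|\log(\pi^+(x)/\pi(x))|\le C\sqrt\kappa N$, with $C=C(P,d)$.*

*Proof.* The function $\log Z$ is $O(\sqrt N)$-Lipschitz in $W$, and its $W$-average has bounded differences in $x^0$. So $N^{-1}\log Z$ concentrates exponentially. Its mean is Lipschitz in $t$. Part (a) follows because $-N^{-1}\log P^{\otimes N}(x^0)\to S(P)$ and $H(x^0)/N\to t\rho^d/(2d)$.

For (b), fix $x^0$ and restrict $Z$ to a slab $|R(x^0,x)-m|\le\varepsilon'$. Put $q=|m|$ and $\gamma=tq^{d-1}$. On the slab, the signal term $tf(x^0)\cdot f(x)$ equals
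$$\pm\gamma\,x^0\cdot x-N(d-1)tq^d/d+O(\varepsilon'N+1),$$
where $\pm$ is the sign of $m$. Interpolate from $\sqrt\gamma\,\xi\cdot x-\gamma|x|^2/2$ to $\sqrt t\,W\cdot f(x)-t|f(x)|^2/2$. By Gaussian integration by parts, the derivative of the free entropy per spin is
$$-\tfrac12\mathbb E\langle tR_{12}^d/d-\gamma R_{12}\rangle+O(1/N)\le(d-1)tq^d/(2d)+O(1/N).$$
Here $R_{12}$ is the overlap of two replicas, and we used that $d$ is even.

The decoupled system has free entropy at most a sum of $N$ single-site terms, each of mean $\mathbb E\log\lambda(\pm z)$. Here $z=\sqrt\gamma x^0+\xi$ and $\lambda$ is its density relative to $N(0,1)$. By Gibbs' inequality this mean is at most $\mathbb E\log\lambda(z)=\psi(\gamma)$. The slab therefore has free entropy per spin at most $\Phi_t(q)+O(\varepsilon')$, up to fluctuations controlled by Gaussian concentration and Hoeffding's inequality. Summing over finitely many slabs gives (b).

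For (c), note that $\mathbb E[\pi^+\,|\,Y,\mathcal C]=\pi$ and that $\partial_\pi$ is concave in $\pi$. A union bound over $\mathcal A^N$ shows that the added Hamiltonian is whp uniformly $O(\sqrt\kappa N)$. ∎

### B. The overlap inside a state

For disjoint sets $B,B'$, let $\mathrm{cut}(B,B')$ be the sum of $\min\{\pi(x),\pi(y)\}$ over neighbours $x\in B$, $y\in B'$.

**Lemma 8.** *For every positive probability $\pi$ on $\mathcal A^N$ and every $\varphi>0$ there is a partition $\mathcal D$, determined by $(\pi,\varphi)$, such that:*

*(i) $\partial_\pi(\mathcal D)\le\varphi N\log a$.*

*(ii) For each cell $A$ and each $B\subset A$, $\mathrm{cut}(B,A\setminus B)\ge\varphi\min\{\pi(B),\pi(A\setminus B)\}$.*

*(iii) If $x\sim\pi$ and $\tilde x\sim\pi(\cdot\,|\,\mathcal D(x))$, then every partition $\mathcal C$ satisfies $\mathbb P(\mathcal C(x)\ne\mathcal C(\tilde x))\le2\partial_\pi(\mathcal C)/\varphi$.*

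*Proof.* Minimize $\partial_\pi(\mathcal D)+\varphi\sum_{A\in\mathcal D}\pi(A)\log\pi(A)$, breaking ties in a fixed order. Comparison with the trivial partition gives (i). Splitting $A$ into $B$ and $A\setminus B$ raises the entropy of the partition by at least the smaller of the two masses, which gives (ii).

For (iii), let $\mathcal C$ cut a cell $A$ into pieces $B_j$ of relative weights $p_j$. This cell contributes
$$\pi(A)\sum_jp_j(1-p_j)\le\varphi^{-1}\sum_j\mathrm{cut}(B_j,A\setminus B_j).$$
Sum over $A$. ∎

Let $q_0(t)=\rho$ and $q_{k+1}(t)=F(tq_k(t)^{d-1})$. Then $q_k(t)\downarrow q_+(t)$.

**Proposition 9.** *Let $t_N\to t>0$, and let $\mathcal C$ be an $O(N^{-3k})$-stable decomposition. Let $x'\sim\pi(\cdot\,|\,\mathcal C(x^0))$. For every $\varepsilon>0$, whp $|R(x^0,x')|\le q_k(t)+\varepsilon$.*

*Proof.* For $k=0$ this is Cauchy–Schwarz, since $x^0$ and $x'$ both have law $P^{\otimes N}$. Assume the claim for $k$, and let $\mathcal C$ be $O(N^{-3k-3})$-stable.

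Fix an even integer $p$. Constants below may depend on $p$. For a set $I$ of $p$ sites write $\chi=\prod_{i\in I}x_i^0$. Up to $O(1/N)$, the moment $\mathbb E R(x^0,x')^p$ is the average over $I$ of
$$A_I=\mathbb E\big[\mathbb E[\chi\,|\,Y,\mathcal C,\mathcal C(x^0)]^2\big].$$
It suffices to show that $\limsup A_I\le q_{k+1}^p$ for every sequence of sets $I$. Markov's inequality and $p\to\infty$ then complete the induction.

*Step 1: removing the cavity spins.* Write $x=(\sigma,y)$, with $\sigma\in\mathcal A^I$, $y\in\mathcal A^n$ and $n=N-p$. The entries $Y'$ that avoid $I$ form an instance of size $n$ whose ratio tends to $t$. Let $\pi'$ be its posterior, and put $\tilde\pi=P^{\otimes I}\otimes\pi'$ and $\Lambda=\pi/\tilde\pi$.

Let $\mathcal L(x)$ be the likelihood of the other entries relative to pure noise, and let $\bar{\mathcal L}=\sum_x\tilde\pi(x)\mathcal L(x)$. Then $\Lambda=\mathcal L/\bar{\mathcal L}$, and $\bar{\mathcal L}$ is the density of these entries given $Y'$. Let $\mathbb E_0$ average them as pure noise. Under $\mathbb E_0$, $\log\mathcal L(x)$ is Gaussian with bounded mean and variance. By the Cauchy–Schwarz and Jensen inequalities, for each integer $j$,
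$$\mathbb E\sum_x\tilde\pi(x)\Lambda(x)^j=\mathbb E\,\mathbb E_0\Big[\bar{\mathcal L}^{1-j}\sum_x\tilde\pi(x)\mathcal L(x)^j\Big]=O(1).\tag{5}$$
Separate the pairs of neighbours that have an endpoint with $\Lambda<1/N$. Taking $j$ large and negative in (5) gives
$$\mathbb E\,\partial_{\tilde\pi}(\mathcal C)\le N\,\mathbb E\,\partial_\pi(\mathcal C)+V\,\mathbb E\,\tilde\pi(\Lambda<1/N)=O(N^{-3k-2}).$$

*Step 2: replacing the state by a cavity state.* Let $\mathcal D$ be the partition of Lemma 8 for $\pi'$, with $\varphi=N^{-3k-1}$. It depends only on $Y'$ and is $O(n^{-3k})$-stable.

Draw $(\sigma,y)\sim\tilde\pi$. By Lemma 8(iii), applied for each $\sigma$, redrawing $y$ within $\mathcal D(y)$ changes the $\mathcal C$-cell with probability at most $2\partial_{\tilde\pi}(\mathcal C)/\varphi$. Then redrawing $\sigma$ changes it with probability at most $(\min P)^{-p}\partial_{\tilde\pi}(\mathcal C)$.

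Guess $\mathcal C(x)$ by the cell that is most likely under $\tilde\pi$ given $\mathcal D(y)$. The set $B$ on which the guess is wrong has $\mathbb E\tilde\pi(B)=O(1/N)$. By Cauchy–Schwarz and (5) with $j=2$, $\mathbb P(x^0\in B)=\mathbb E\pi(B)\to0$.

So whp $\mathcal C(x^0)$ can be recovered from $(Y,\mathcal C,\mathcal D(y^0))$. Since $A_I$ is $\mathbb E\chi^2$ minus a minimal mean squared error, and $\mathcal C$ is independent of $x^0$ given $Y$,
$$A_I\le\mathbb E\big[\mathbb E[\chi\,|\,Y,\mathcal D(y^0)]^2\big]+o(1).\tag{6}$$

*Step 3: pinning.* Fix an integer $\Theta$. Choose $\theta$ uniformly in $\{0,\dots,\Theta-1\}$ and reveal $y^0$ at $\theta$ independent uniform sites. This can only increase the right side of (6). Let $\langle\cdot\rangle$ denote the law of $y^0$ given $Y'$, $\mathcal D(y^0)$ and the revealed spins.

By the chain rule, the mean conditional mutual information of two uniform sites is at most $(\log a)/\Theta$. Pinsker's inequality then bounds the variance of the overlap of two replicas:
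$$\mathbb E\,\mathrm{Var}(R_{12})\le\frac C{n^2}\sum_{j,l}\mathbb E|\mathrm{Cov}(y_j,y_l)|\le C\Theta^{-1/2}.$$
The pinned law has density relative to $\pi'(\cdot\,|\,\mathcal D(y^0))$ bounded by a random variable of mean at most $a^\Theta$. The induction hypothesis for $\mathcal D$ therefore gives $\mathbb E\langle\mathbf 1\{|R_{12}|>q_k+\varepsilon\}\rangle\to0$ for every $\varepsilon>0$.

*Step 4: the scalar channel.* Entries with two or more indices in $I$ are within $o(1)$ of pure noise in total variation. Those whose only index in $I$ is $i$ form the vector
$$\sqrt{t_N}\,\sigma_i^0\,\tilde f(y^0)+W_i,\qquad\text{where }\tilde f(y)\cdot\tilde f(y')=R(y,y')^{d-1}+O(1/N).$$
The spins $\sigma^0$ and the noises $W_i$ are independent of $y^0$ and of the conditioning in Step 3.

Replace $\tilde f(y^0)$ by $m=\langle\tilde f(y)\rangle$. Fix $\sigma^0$ and put $\lambda=t_N|\sigma^0|^2$. The densities of the observations before and after the replacement, relative to pure noise, have squared $L^2$ distance
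$$\langle e^{\lambda\tilde f(y^1)\cdot\tilde f(y^2)}\rangle-2\langle e^{\lambda\tilde f(y)\cdot m}\rangle+e^{\lambda|m|^2}\le\langle e^{\lambda\tilde f(y^1)\cdot\tilde f(y^2)}\rangle-e^{\lambda|m|^2}\le C\,\mathrm{Var}(R_{12})+o(1).$$
The first inequality is Jensen's. Hence the replacement changes the joint law by $C\Theta^{-1/4}+o(1)$ in mean total variation. It changes the minimal error on the bounded variable $\chi$ by at most a constant times as much.

After the replacement, the $\sigma^0_i$ are seen through independent scalar channels of ratio $t_N|m|^2$. Also $|m|^2=\langle R_{12}^{d-1}\rangle+O(1/N)$. By Step 3,
$$\limsup A_I\le\limsup\mathbb E\,F(t_N|m|^2)^p+C\Theta^{-1/4}\le q_{k+1}^p+C\Theta^{-1/4}.$$
Let $\Theta\to\infty$. ∎

### C. Upper bound on the complexity

*Proof of Theorem 1.* The overlap bound is Proposition 9 with $k$ large.

Let $\nu=\pi(\cdot\,|\,\mathcal C(x^0))$. We have $N\Sigma_N=-\sum_x\nu(x)\log\pi(x)-S(\nu)$. By Lemma 7(a),
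$$\Sigma_N(\mathcal C)=S_*(t)-S(\nu)/N+o(1)\quad\text{in }L^1.\tag{7}$$

For $u>t$, add an independent observation of ratio $u-t$. Let $\pi_u$ be the new posterior, and $R_u$ the overlap of $x^0$ with a sample from $\pi_u(\cdot\,|\,\mathcal C(x^0))$. The entropy $S(\nu)$ bounds the information that this observation carries about $x^0\sim\nu$. By the I-MMSE identity [13], the $u$-derivative of that information is half the mean squared error on $f(x^0)$. Using (1), for each fixed $u_1>t$,
$$\frac{S(\nu)}N\ge\frac1{2d}\int_t^{u_1}\big(\rho^d-\mathbb E[R_u^d\,|\,\nu]\big)\,du-o(1),\tag{8}$$
where the error again tends to zero in $L^1$.

Take $K=3k$. By Lemma 7(c), $\mathcal C$ is $N^{-K}$-stable for each $\pi_u$. Proposition 9 gives $\mathbb E(R_u^d-q_k(u)^d)_+\to0$. By bounded convergence, (8) remains true with $q_k(u)^d$ in place of the conditional expectation. Choose $u_1$, and then $k$, so that the resulting bound is within $\varepsilon/2$ of (3). The claim follows from (7). ∎

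### D. Construction of the glassy states

Lemma 7(b) bounds the weight of a shell around the signal from above. To obtain a barrier we also need a lower bound on the weight inside the shell. Theorem 1 supplies it, by continuation from low noise.

*Proof of Theorem 2(a).* If $\Sigma(t)=0$, use the trivial partition. Otherwise $q_+(t)>0$. Fix $t_1>t$ with $\Sigma(t_1)=0$. By continuity, choose $t'\in(t_{\rm dyn},t)$ with $r_1:=q_+(t')>0$. Since $F$ increases strictly, $r_1<q_+(t)$. Fix $r_1<r<r_2<q_+(t)$.

Let $u\in[t,t_1]$. Each $q\in[r_1,q_+(u))$ equals $q_+(v)$ for some $v<u$, so $F(uq^{d-1})>q$. Thus $\Phi_u$ increases strictly on $[r_1,q_+(u)]$ and decreases afterwards. By compactness there is $\eta>0$ such that
$$\max_{[r_1,r_2]}\Phi_u\le\Phi_u(q_+(u))-4\eta\qquad\text{for all }u\in[t,t_1].\tag{9}$$

Put $B(x)=\{y:|R(x,y)|\ge r\}$. Consider two statements about the model at ratio $u$.

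- $\mathsf A(u)$: for every data-dependent set $\mathcal G$ that contains $x^0$ whp, we have whp $\pi_u(B(x^0)\cap\mathcal G)\ge e^{-N(\Sigma(u)+\eta)}$.
- $\mathsf B(u)$: some $e^{-\delta N}$-stable decomposition has $\Sigma_N\to\Sigma(u)$ in probability.

The statement $\mathsf B(t_1)$ is trivial. We prove two implications, with $\delta,\kappa>0$ independent of $u\in[t,t_1]$. Finitely many applications then give $\mathsf B(u)$ on the whole interval.

*$\mathsf A(u)$ implies $\mathsf B(u)$.* Write $\Sigma=\Sigma(u)$. By Lemma 7(b), if $\varepsilon_N\to0$ slowly enough, the set
$$\mathcal G=\{y:\pi_u(B(y))\le e^{-N(\Sigma-\varepsilon_N)}\}$$
contains $x^0$ whp. Draw $\lceil e^{N(\Sigma+2\eta)}\rceil$ independent posterior samples, and call those in $\mathcal G$ *centres*. Put $x$ and $\tilde x$ in the same cell when $B(x)$ and $B(\tilde x)$ contain the same centres.

For large $N$, if $x$ has a neighbour in another cell, some centre $y$ has $|R(x,y)|\in[r_1,r_2]$. By (9) and Lemma 7(b) with $\varepsilon=\eta$,
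$$\mathbb E\,\partial_{\pi_u}(\mathcal C)\le V\big(e^{-cN}+2e^{N(\Sigma+2\eta)}e^{-N(\Sigma+3\eta)}\big)\le e^{-\delta N},\qquad\delta=\tfrac12\min\{c,\eta\}.$$
By $\mathsf A(u)$, whp $B(x^0)$ contains a centre $y$. Then $\mathcal C(x^0)\subset B(y)$, so $\Sigma_N\ge\Sigma-\varepsilon_N$. Theorem 1 gives the matching upper bound.

*$\mathsf B(u)$ implies $\mathsf A(u')$ for $\max\{t,u-\kappa\}\le u'\le u$.* By (3) and (7),
$$\mathbb E S(\nu)/N\to\frac1{2d}\int_u^\infty(\rho^d-q_+^d).$$
Compare this with (8), and recall that $\mathbb E(R_v^d-q_+(v)^d)_+\to0$ for each $v>u$. For every $u_1>u+\kappa$,
$$\limsup\int_u^{u+\kappa}\mathbb E\big(q_+(v)^d-R_v^d\big)_+\,dv\le\int_{u_1}^\infty(\rho^d-q_+^d).$$
The right side vanishes as $u_1\to\infty$. So if $v$ is uniform on $[u,u+\kappa]$ and $x'\sim\pi_v(\cdot\,|\,\mathcal C(x^0))$, then $x'\in B(x^0)$ whp.

Generate the data at ratios $u'\le u\le v$ by successively adding observations. Let $\mathcal G$ be as in $\mathsf A(u')$. Jointly with the data, $x'$ has the same law as $x^0$, so $x'\in\mathcal G$ whp. Hence whp
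$$\pi_v(B(x^0)\cap\mathcal G)\ge\tfrac12\pi_v(\mathcal C(x^0)).$$
By Lemma 7(c) and $\mathsf B(u)$, whp
$$\pi_{u'}(B(x^0)\cap\mathcal G)\ge\tfrac12e^{-3C\sqrt\kappa N}\pi_u(\mathcal C(x^0))\ge e^{-N(\Sigma(u)+4C\sqrt\kappa)}.$$
Choose $\kappa\le1$ with $4C\sqrt\kappa\le\eta$. Since $\Sigma(u)\le\Sigma(u')$, this is $\mathsf A(u')$. ∎

*Proof of Corollary 3.* The preceding proof gives one $\delta$ for all ratios near $t_{\rm IT}$. Use the decomposition at $u=t_{\rm IT}-\kappa$, with a new small $\kappa$. Whp $\partial_{\pi_u}(\mathcal C)\le e^{-3\delta N/4}$. The cells whose ratio of boundary to weight exceeds $e^{-\delta N/2}$ then have total weight $o(1)$. So, whp, do the cells heavier than $e^{-N\Sigma(u)/2}$. At least $\frac12e^{N\Sigma(u)/2}$ cells remain.

Now raise the signal-to-noise ratio to $t\le u+2\kappa$. By Lemma 7(c), each ratio of boundary to weight grows by a factor of at most $e^{2C\sqrt{2\kappa}N}$. This is below $e^{\delta N/4}$ for small $\kappa$. ∎

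*Proof of Corollary 4.* For $\pm1$ spins, $F(\gamma)=\mathbb E\tanh^2(\gamma+\sqrt\gamma\xi)$ and $F'(\gamma)=\mathbb E\,\mathrm{sech}^4(\gamma+\sqrt\gamma\xi)$. Let $z\sim N(0,\gamma)$ and $G(z)=\int_0^z\mathrm{sech}^3$. A change of measure and an integration by parts give
$$\frac{\gamma F'(\gamma)}{F(\gamma)}=\frac{\mathbb E[zG(z)]}{\mathbb E[\sinh z\tanh z]}.$$
The ratio of the integrands is $(z/\sinh z)(G(z)/\tanh z)$, which decreases in $|z|$. The laws of $|z|$ have monotone likelihood ratio in $\gamma$. So $\gamma F'/F$ decreases strictly from $1$ to $0$, and $F^{d-1}/\gamma$ is unimodal. Positive fixed points correspond to $F(\gamma)^{d-1}/\gamma=1/t$. Hence $q_+$ has exactly one jump.

Chen [19] proved that, for $t<t_c$, the law of $Y$ is within $o(1)$ of pure noise in total variation. In particular $\max\Phi_t=0$. In Theorem 2(a), use the trivial partition whenever $\partial_\pi(\mathcal C)>e^{-\delta N/2}$. The statement then transfers, with $\delta$ halved. Part (b), proved below, transfers because the information per spin is at most $\log2$ for every $Y$. ∎

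## VI. Monte Carlo dynamics and the hard phase

### A. The memory of the dynamics

For $m>0$ define
$$\beta_T(m)=\sum_{x,y}\pi(x)\big(Q^T(x,y)-m\pi(y)\big)_+ .$$
The proof of the next lemma uses entropy dissipation as in [20].

**Lemma 10.** *For all $t,\varepsilon>0$ there is $K$ such that $\mathbb E\,\beta_T(e^{N(\bar\Sigma(t)+\varepsilon)})\to0$ whenever $T\ge N^K$ and $t_N\to t$.*

*Proof.* Let $\mathcal E(h)=\langle h,(1-Q)h\rangle_\pi$. Let $h\ge0$ be such that $h^2$ is a probability density relative to $\pi$. One step of the chain lowers its relative entropy by
$$\sum_{x,y}\pi(x)Q(x,y)h(x)^2\log\frac{h(x)^2}{(Qh^2)(y)}\ge\sum_{x,y}\pi(x)Q(x,y)\Big(h(x)-\sqrt{(Qh^2)(y)}\Big)^2\ge\langle h,(1-Q^2)h\rangle_\pi\ge\mathcal E(h).$$
We used, in order, that relative entropy dominates squared Hellinger distance, that the mean minimizes squared error, and that $Q$ is lazy.

Apply this to $h_{x,\tau}=\sqrt{Q^\tau(x,\cdot)/\pi}$. The initial relative entropy has $\pi$-average $S(\pi)\le N\log a$. So some $\tau<T$ satisfies
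$$\sum_x\pi(x)\mathcal E(h_{x,\tau})\le(N\log a)/T.$$

Let $\mathcal D$ be the partition of Lemma 8, and let $\bar h$ be the $\pi$-average of $h$ on each cell. The chain restricted to a cell has conductance at least $\varphi/(2V)$. Cheeger's inequality [21] gives
$$\|h-\bar h\|^2_{L^2(\pi)}\le8V^2\varphi^{-2}\mathcal E(h).$$
On a cell of weight at least $4/m$ we have $\bar h\le\sqrt m/2$, and hence $(h^2-m)_+\le4(h-\bar h)^2$. On the other cells use $(h^2-m)_+\le h^2$. The quantity $\beta_\tau(m)$ is nonincreasing in $\tau$, because $Q$ preserves $\pi$. Therefore
$$\beta_T(m)\le\pi\{x:\pi(\mathcal D(x))<4/m\}+\frac{32V^2N\log a}{\varphi^2T}.$$
Let $K_0$ be the exponent of Theorem 1 for $\varepsilon/2$. With $\varphi=N^{-K_0-2}$ and $K=2K_0+8$, both terms vanish in expectation. ∎

*Proof of Theorem 2(b).* The mutual information is the mean of $\iota=\log(Q^T(X_0,X_T)/\pi(X_T))$. We have $\mathbb P(\iota>\log2m)\le2\mathbb E\beta_T(m)$. Also $\iota/N\le-N^{-1}\log\pi(X_T)$, which is uniformly integrable by Lemma 7(a). Lemma 10 gives the upper bound.

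For the lower bound, condition also on the decomposition of part (a). This leaves the mutual information unchanged. The entropy of the label $\mathcal C(X_0)$ is $N\,\mathbb E\Sigma_N\ge N\Sigma(t)-o(N)$. The label differs from $\mathcal C(X_T)$ with probability at most $Te^{-\delta N}$. Fano's inequality completes the proof. ∎

### B. Crossing the hard phase

Let $\pi_\ell=P^{\otimes N}e^{H_\ell}/Z_\ell$ and $g_\ell=\pi_\ell/\pi_{\ell-1}$. Let $Q_\ell$ be the move applied to the selected walker at stage $\ell$; it preserves $\pi_\ell$. Let $\zeta_\ell$ be the product of the first $\ell$ average weights divided by $Z_\ell$, and put $\mu_\ell=\zeta_\ell\nu_\ell$. If $x^1,\dots,x^M$ are the walkers of stage $\ell$, then
$$\mu_\ell=\frac{\zeta_{\ell-1}}M\sum_ig_\ell(x^i)\,Q_\ell(x^i,\cdot).\tag{10}$$
By induction $\mathbb E[\mu_\ell\,|\,Y]=\pi_\ell$, so $\mathbb E\zeta_\ell=1$. Let $\mathcal F_\ell$ be generated by the data and the walkers of the first $\ell$ stages. Posteriors form a martingale, so
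$$\mathbb E[g_\ell(x)\,|\,\mathcal F_{\ell-1}]=1\quad\text{for every }x.\tag{11}$$

*Proof of Theorem 5(a).* Put $G=e^{\varepsilon N/3}$ and $m=e^{N(\Gamma+\varepsilon/3)}$. Let $f_\ell$ and $W_\ell$ collect the entries of $f$ and $W$ added at stage $\ell$. Then $|f_\ell|^2\le CN/L$. By Jensen's inequality, with averages taken under $\pi_{\ell-1}$,
$$\log g_\ell(x^0)\le\sqrt t\,W_\ell\cdot\big(f_\ell(x^0)-\langle f_\ell\rangle\big)+\tfrac t2\big\langle|f_\ell(x^0)-f_\ell(x)|^2\big\rangle .$$
The first term is $O(\sqrt N)$ in probability, and the second is at most $2CtN/L$. For a large constant $L$ we get $\mathbb E\,\pi_\ell(g_\ell>G)\to0$.

Lemma 10, applied to the $L$ subsystems, gives $K$ such that $\mathbb E b_\ell\to0$ for each $\ell$, where
$$b_\ell=\sum_{x,y}\pi_\ell(x)\big(Q_\ell(x,y)-m\pi_\ell(y)\big)_+.$$

We follow the deficit $D_\ell=\sum_x(\pi_\ell(x)-\mu_\ell(x))_+$. Set
$$\vartheta=\min\{1,\pi_{\ell-1}/\mu_{\ell-1}\},\qquad k(x,y)=\mathbf 1\{g_\ell(x)\le G\}\min\{Q_\ell(x,y),m\pi_\ell(y)\}.$$
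By (10),
$$\mu_\ell\ge\tilde\mu:=\frac{\zeta_{\ell-1}}M\sum_i\vartheta(x^i)g_\ell(x^i)k(x^i,\cdot).$$
Given $\mathcal F_{\ell-1}$ and the new data, $\tilde\mu(y)$ has mean
$$\bar\mu(y)=\sum_x\min\{\mu_{\ell-1},\pi_{\ell-1}\}(x)\,g_\ell(x)k(x,y)\le\pi_\ell(y).$$
Since $g_\ell(x)k(x,y)\le Gm\pi_\ell(y)$, its variance is at most $\zeta_{\ell-1}Gm\,\pi_\ell(y)^2/M$. Hence $\mathbb E\|\tilde\mu-\bar\mu\|_1\le\sqrt{Gm/M}\to0$. Moreover
$$\sum_y(\pi_\ell-\bar\mu)(y)\le\sum_x(\pi_{\ell-1}-\mu_{\ell-1})_+(x)\,g_\ell(x)+\pi_\ell(g_\ell>G)+b_\ell .$$
By (11), the first term on the right has mean $\mathbb E D_{\ell-1}$. Thus $\mathbb E D_\ell\le\mathbb E D_{\ell-1}+o(1)$, with $D_0=0$.

It follows that $\mathbb E\|\mu_L-\pi\|_1=2\mathbb E D_L\to0$. Finally, $|\hat Z/Z-1|\le\|\mu_L-\pi\|_1$ and $\|\nu_L-\pi\|_1\le2\|\mu_L-\pi\|_1$. ∎

*Proof of Theorem 5(b).* The formula for $\Gamma$ is in Lemma 6. For the converse we may assume $\Gamma\ge\varepsilon$, so that $t_{\rm dyn}<t$. Choose $u\in(t_{\rm dyn},t)$ such that $\alpha=(u/t)^{1/(d-1)}$ satisfies $\alpha\Sigma(u)>\Gamma-\varepsilon/4$.

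The subsystem of size $n=\lceil\alpha N\rceil$ has ratio at least $u$ and tending to $u$. Add noise to reduce its ratio to $u$, and apply Theorem 2(a). Extend the partition to $\mathcal A^N$ by ignoring the other coordinates. By Lemma 7(c), the resulting decomposition $\mathcal C$ is $e^{-\delta n}$-stable for this subsystem and for all larger ones.

Call a cell *winning* if its weight given the subsystem is at most $e^{-N(\Gamma-\varepsilon/2)}$ and its final weight is at least $e^{-\varepsilon N/4}$. Let $\mathcal W$ be the union of the winning cells. The cell of $x^0$ meets the first condition whp, by Theorem 2(a) and Lemma 7(c). It meets the second whp by Theorem 1, because $\bar\Sigma(t)=0$. Hence
$$\mathbb E\mu_L(\mathcal W^c)=\mathbb E\pi(\mathcal W^c)\to0.$$

Let $j$ be the first stage with $n_j>n$. Its walkers are drawn using only data from the subsystem. By the martingale property and Markov's inequality, the probability that one of them lies in a winning cell is at most
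$$Me^{-N(\Gamma-\varepsilon/2)}e^{\varepsilon N/4}\to0.$$
So whp $\mathcal W\subset U$, where $U$ is the union of the cells that contain no walker of stage $j$.

Mass enters $U$ only by a change of cell. At stage $\ell\ge j$, the expected mass that changes cell is
$$\mathbb E\sum_x\pi_\ell(x)Q_\ell(x,\mathcal C(x)^c)\le Te^{-\delta n}.$$
For $\ell>j$, (11) also holds conditionally on $\mathcal C$, so reweighting preserves the expected mass already in $U$. Thus $\mathbb E\mu_L(U)\le LTe^{-\delta n}\to0$. Whp $\hat Z/Z\le\mu_L(U)+\mu_L(\mathcal W^c)$, which tends to zero in probability. ∎

## VII. Conclusion

For noise below the dynamical threshold, the complexity predicted in [2] counts all the long-lived states that carry the posterior. It is also the information per spin that Monte Carlo retains. For priors with a single transition, its value at the threshold fixes the exponential population size that the growth algorithm needs to compute $Z$ in the hard phase.

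Three limitations remain.

- For $t<t_{\rm dyn}$, Theorem 1 bounds the overlap inside any state by $q_+$, but bounds the complexity only by $\bar\Sigma$. With a single transition the predicted value there is zero, and we have not proved this.
- Inside the hard phase the glassy states are subdominant. Corollary 3 gives exponentially many of them near $t_{\rm IT}$, but not the curves of [2] at other values of the Parisi parameter.
- The converse in Theorem 5 concerns one algorithm and its estimate of $Z$. It is not a lower bound for inference itself, and other methods can be faster near the AMP threshold.
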